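# The Cost of Reliability in Neural Networks of Unbounded Fan-in

Claude

*Autonomous unpublished manuscript*

## Abstract

It is shown that a threshold circuit with $z$ gates, at most $z$ inputs, and $b$-bit weights can be made tolerant to random malicious gate faults, at any fixed rate below $1/3$, using $z\sqrt b$ gates up to a polylogarithmic factor, provided depth is allowed to grow and wires may skip layers. For $\log z\le b\le z$ this is optimal in the worst case up to a polylogarithmic factor, even if faults are merely random bit flips and the reliable circuit has unlimited depth and weights. For unrestricted weights the worst-case size is therefore $z^{3/2+o(1)}$. It is also shown that, even for circuits with unit weights, log-linear size cannot in general be combined with a constant factor increase in depth, either by threshold gates or by summation gates with $z^{o(1)}$-bit weights. Hence the log-linear reliability theorem of Berman, Parberry, and Schnitger for summation circuits extends neither to threshold circuits nor to small weights.

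## 1 Introduction

A neuron differs from a conventional logic gate in that it combines a great many inputs, and gives some of them far more weight than others. Both features are a liability when neurons are unreliable. If one neuron in ten misbehaves, then a neuron with many inputs is almost certain to receive some wrong ones, and a single wrong input of large weight can drown out all of the small ones. We ask how many extra neurons it takes to overcome this.

For gates of bounded fan-in the answer is classical. A circuit of size $z$ can be made reliable with $O(z\log z)$ gates and a constant factor increase in depth (von Neumann [17], Dobrushin and Ortyukov [6], Pippenger [14]), and the logarithmic factor is sometimes necessary (see Gács and Gál [7]). Berman, Parberry, and Schnitger [2] obtained the same upper bounds for neural networks in which neurons are damaged at random and then behave maliciously. They did so for threshold circuits of small fan-in, and for *summation circuits* of unbounded fan-in, whose gates output an entire weighted sum in binary. They left two problems open. Does the result for summation circuits have an analog for threshold circuits of unbounded fan-in? Can it be obtained without exponentially large weights?

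We will show that the answer to both questions is no, and we will determine the true size of reliable threshold circuits up to logarithmic factors. Consider threshold circuits with $z$ gates, at most $z$ inputs, and $b$-bit weights, where $\log z\le b\le z$. For every fixed fault rate $0<\epsilon<1/3$, the worst-case size of a reliable simulation lies between
$$\Omega\left(z\sqrt{b/\log z}\right)\quad\text{and}\quad O\left(z(\sqrt b+\log z)\log^2 z\right).$$
That is, the redundancy required is essentially *the square root of the length of the weights*. For unrestricted weights the size lies between $\Omega(z^{3/2}/\sqrt{\log z})$ and $O(z^{3/2}\log^{5/2}z)$.

The upper bound tolerates malicious faults. It uses wires that skip layers, and it multiplies the depth by $O((\sqrt b+\log z)\log z)$. The lower bound holds for any depth and any real weights, even if each gate merely errs independently with a known probability. It is proved by counting. Fault-free networks of $z$ neurons and $z$ inputs compute $2^{\Theta(z^3)}$ functions (see Baldi and Vershynin [1]). We find that, once the inputs are suitably encoded, noisy networks of that size compute only $2^{O(z^2\log z)}$.

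Small weights do not avoid polynomial redundancy if the depth must stay constant. The inner product modulo 2 of two $n$-bit vectors has fault-free circuits of linear size, constant depth, and unit weights. We show that noisy circuits of fixed depth $D\ge2$ for it need $n^{1+1/(2^{D-1}-1)}$ gates, up to a polylogarithmic factor, if they are built from arbitrary threshold gates and from summation gates with polynomial weights. Reliable summation circuits of log-linear size and constant depth for this function must have weights as large as $2^{n^{\Omega(1)}}$.

The closest earlier work, apart from [2], is that of Hajnal *et al.* [8] and Reischuk [15]. The former gives a reliable simulation of threshold circuits whose size is polynomial for each fixed depth. The latter studies several models of gate and wire faults. It gives a depth-optimal simulation of polynomial size when the error probabilities are known exactly, and depth lower bounds when they are not. Our lower bounds concern size, and they hold even when the error probability is known exactly. Zhou *et al.* [18] bound the number of neurons in noisy layered networks using information theory. We know of no earlier polynomial lower bound on the redundancy of threshold circuits that have no more inputs than gates.

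There are five sections between this introduction and the open problems. Section 2 defines threshold circuits. Section 3 develops the probability theory that we need, including the covering lemma behind the lower bound. Section 4 contains the construction of reliable threshold circuits, and Section 5 the matching lower bound. Section 6 treats constant depth and summation circuits.

We write $[E]$ for the bit that is 1 if the statement $E$ is true and 0 otherwise. Logarithms are binary, except for $\ln$. Constants hidden in asymptotic notation may depend on any parameter that is described as fixed.

## 2 Threshold Circuits

A *threshold function* on $\{0,1\}^N$ is a function of the form $[w\cdot y\ge h]$, with a *weight vector* $w\in\mathbf R^N$ and a *threshold* $h\in\mathbf R$. A *threshold circuit* consists of gates that compute threshold functions, arranged in layers. A gate may read any of the inputs of the circuit and any of the gates in earlier layers. One gate is designated as the output. The *size* is the number of gates and the *depth* is the number of layers. Our lower bounds apply in particular to circuits in which wires join only consecutive layers.

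A circuit has *precision* $b$, for an integer $b\ge1$, if all of its weights are integers of magnitude at most $2^b$. We will use two standard facts.

**Lemma 2.1** *Every threshold function of $N\ge2$ variables can be realized with integer weights of magnitude $2^{O(N\log N)}$.*

PROOF: See Muroga, Toda, and Takasu [12]. □

**Lemma 2.2** *Let $U$ be a linear subspace of $\mathbf R^N$ of dimension at most $k$. At most $2^{Nk+1}$ threshold functions on $\{0,1\}^N$ have a weight vector in $U$.*

PROOF: We may assume that $U$ has dimension $k$. Project the cube orthogonally onto $U$, obtaining $M\le2^N$ points. Halfspaces cut out at most $2\sum_{i\le k}\binom{M-1}{i}\le 2M^k$ subsets of $M$ points in $\mathbf R^k$ (Cover [4]). □

## 3 Some Results from Probability Theory

The upper bound needs only the following tail estimate.

**Lemma 3.1** *Suppose $m$ independent events each have probability at most $\epsilon<\theta$. The probability that at least $\theta m$ of them occur is at most $e^{-2(\theta-\epsilon)^2m}$.*

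PROOF: See Hoeffding [10]. □

The lower bound uses the fact that noise cannot be confined to a subspace of low dimension. Call a probability distribution $P$ on $\{0,1\}^N$ *$\rho$-spread* if $P(A)\le\rho^k$ for every $k$ and every affine subspace $A\subseteq\mathbf R^N$ of codimension $k$. The next lemma is a version of an observation of Odlyzko [13].

**Lemma 3.2** *Let the coordinates of a random vector in $\{0,1\}^N$ be divided into consecutive blocks of length at most three. Suppose that, conditioned on any values of the earlier blocks, each block satisfies any given nontrivial affine equation with probability at most $p$. Then the distribution of the vector is $p^{1/3}$-spread.*

PROOF: By Gaussian elimination, an affine subspace of codimension $k$ is defined by $k$ equations whose last variables are distinct. At least $k/3$ blocks contain one of these last variables. Choose one equation for each such block. Once the earlier blocks have been revealed, this is a nontrivial equation on that block alone. Revealing the blocks in order, we see that all of the chosen equations hold with probability at most $p^{k/3}$. □

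It is well known that under any single distribution, every threshold function is within $\delta$ of one of $2^{O(N\log(1/\delta))}$ fixed functions. For exponentially many distributions at once this fails badly, since the point masses distinguish all $2^{\Theta(N^2)}$ threshold functions. We show that it is almost restored if the distributions are spread. The proof combines rounding of weights (compare Servedio [16]), the nets of Haussler and Welzl [9], and the idea of counting hyperplanes by means of random points that span them (compare Kahn, Komlós, and Szemerédi [11]).

**Lemma 3.3** *Fix $0<\rho<1$. Let $N\ge2$ and $0<\delta\le1/2$, and let $\mathcal P$ be a nonempty family of at most $2^N$ distributions on $\{0,1\}^N$, each $\rho$-spread. There is a set $\mathcal G$ of $2^{O(N\log(N/\delta))}$ threshold functions with the following property. For every threshold function $g$ there is a single $g'\in\mathcal G$ such that $P(g\ne g')\le\delta$ for all $P\in\mathcal P$.*

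PROOF: Put $\eta=\delta/(3N+1)$. Call $u\in\mathbf R^N$ *heavy* if $P(u\cdot y=a)\ge\eta$ for some $P\in\mathcal P$ and $a\in\mathbf R$. Let $\mathcal G$ be the set of threshold functions that have a heavy weight vector.

We first prove the approximation property. Let $g=[w\cdot y\ge h]$. By lowering $h$ slightly we may assume that $w\cdot y\ne h$ everywhere on the cube. Let $\lambda$ be the least positive number such that
$$P(|w\cdot y-h|\le\lambda N)\ge\delta\quad\text{for some }P\in\mathcal P. \tag{1}$$
It exists because $|w\cdot y-h|$ takes finitely many values, all positive. Let $u$ be obtained by rounding each coordinate of $w/\lambda$ to a nearest integer, and let $g'=[u\cdot y\ge h/\lambda]$. On the cube we have
$$|\lambda u\cdot y-w\cdot y|\le\lambda N/2 .$$
Thus $g(y)\ne g'(y)$ implies $|w\cdot y-h|\le\lambda N/2$. By the minimality of $\lambda$, this has probability less than $\delta$ under every $P\in\mathcal P$. On the other hand, under the distribution in (1), the integer $u\cdot y$ is within $3N/2$ of $h/\lambda$ with probability at least $\delta$. There are at most $3N+1$ such integers, so $u$ is heavy and $g'\in\mathcal G$.

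It remains to count $\mathcal G$. Call the affine span of a subset of the cube a *flat*, the empty set included. A flat is spanned by at most $N+1$ points of the cube, so there are at most $2^{(N+1)^2}$ flats.

Fix $P\in\mathcal P$, and draw $M=\lceil4(N+1)^2/\eta\rceil$ points from it independently. If $F,F'$ are flats with $P(F\setminus F')\ge\eta/2$, the probability that the sample misses $F\setminus F'$ is at most $e^{-\eta M/2}<2^{-2(N+1)^2}$. Hence there is a set $T_P$ of at most $M$ points of the cube that meets every such difference of flats.

Now let $u$ be heavy, with $P(u\cdot y=a)\ge\eta$. Let $F$ be the flat spanned by the points of the cube with $u\cdot y=a$, and let $F'$ be the flat spanned by $T_P\cap F$. Since $T_P$ misses $F\setminus F'$, we have $P(F')>\eta/2$. Since $P$ is $\rho$-spread, the codimension of $F'$ is at most
$$k=\frac{\log(2/\eta)}{\log(1/\rho)}=O(\log(N/\delta)).$$
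The function $u\cdot y$ is constant on $F'$. Therefore $u$ lies in a linear subspace of dimension at most $k$ that is determined by $F'$.

The flat $F'$ is in turn determined by $P$ and at most $N+1$ points of $T_P$. By Lemma 2.2,
$$|\mathcal G|\le 2^N(M+1)^{N+1}2^{Nk+1}=2^{O(N\log(N/\delta))}.\qquad\square$$

## 4 Reliable Threshold Circuits

We use the fault model of [2]. Each gate is *damaged* independently with probability at most $\epsilon$, and the inputs are reliable. The output of a damaged gate is chosen by an adversary who knows the input and the set of damaged gates. As with any other gate, this one output is seen by all of the gates that read it. A circuit is *$(\mu,\epsilon)$-resilient* on $f$ if, with probability at least $1-\mu-\epsilon$ over the damage, it outputs $f(x)$ for every input $x$ and every behaviour of the adversary.

Our circuits are built from *cables*. A cable is a set of $m$ gates with identical inputs, weights, and threshold, where $m$ will be chosen later. The *bit* of a cable is the value that an undamaged gate in it outputs, given the actual values of its inputs. The *average* of a cable is the average of the actual outputs of its gates. A cable is *sound* if fewer than $m/3$ of its gates are damaged, in which case its average differs from its bit by less than $1/3$.

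**We assume that all cables are sound until the last paragraph of the proof of Theorem 4.3.** Under this assumption, every assertion holds for every input and every behaviour of the adversary.

A *form* is a constant plus a real linear combination of the actual values of inputs and of gates already built. If $X$ is a form and $h$ is a constant, then one new cable has the bit $[X\ge h]$.

Boolean operations on bits are also available. If $A$ and $A'$ are the averages of two cables, then $[A+A'\ge4/3]$ is the conjunction of their bits and $[A+A'\ge 2/3]$ is the disjunction. Using $1-A$ in place of $A$ complements a bit. So a Boolean formula in the bits of existing cables costs one new cable for each connective.

The average of a cable is too crude to be multiplied by a large weight. However, later gates can see its error and cancel it. This use of feedback is familiar from analog-to-digital conversion with imperfect comparators (see Daubechies *et al.* [5]).

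**Lemma 4.1** *Given a cable with bit $x$ and an integer $p\ge1$, we can obtain with $O(p)$ further cables a form $X$ such that $|X-x|\le2^{-p}$. All coefficients of $X$, including the constant, are integer multiples of $2^{-p}/m$.*

PROOF: For $p=1$, take the average of the cable. Let $p>1$ and $s=2^{-p}$, and suppose we have a form $X$ for $p-1$, so that $|X-x|\le2s$. With a constant number of cables, obtain one whose bit is
$$[X\ge x]=(x\wedge[X\ge1])\vee(\neg x\wedge[X\ge0]).$$
Let $A$ be its average, and replace $X$ by $X-s(2A-1)$. This moves $X$ by an amount between $s/3$ and $s$, downwards if $X\ge x$ and upwards otherwise. An error of magnitude $e$ thus becomes an error of magnitude at most $\max(e-s/3,\,s)$. After three such steps the error is at most $s$. The new coefficients are integer multiples of $s/m$. □

We call $X$ a *refinement* of $x$ to accuracy $2^{-p}$. If every gate were refined to about $b$ binary places, the original weights could be used directly, at a cost of about $zb$ cables. To do better, we will refine to only about $\sqrt b$ places, and cut each weight into about $\sqrt b$ long digits. The difficulty is to pass a carry from one digit to the next without paying for another $\sqrt b$ places each time. The next lemma resolves it. Note that the form $U$ may be arbitrarily close to an integer, and the cost does not depend on how close.

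**Lemma 4.2** *Let $r\ge1$, and let $U$ be a form whose value always lies in $[0,2^r)$. With $O(r(r+m))$ further cables we can obtain a form $V$ such that $|V-\lfloor U\rfloor|\le1/4$.*

PROOF: We begin with an approximate binary search. Let $\tau=1/(8m)$ and $p=r+\lceil\log(1/\tau)\rceil$. For $i=r-1,\dots,0$, build a cable with bit
$$k_i=\Big[U-\sum_{j>i}2^jX_j\ge2^i\Big],$$
and let $X_i$ be a refinement of $k_i$ to accuracy $2^{-p}$. Put $k=\sum_i2^ik_i$ and $K'=\sum_i2^iX_i$. Every partial sum of $K'$ is within $\tau$ of the corresponding partial sum of $k$. It follows by downward induction on $i$, starting from $i=r$, that
$$-\tau\le U-\sum_{j\ge i}2^jk_j<2^i+\tau .$$
Taking $i=0$, we obtain
$$\lfloor U\rfloor=k-1+[U\ge k]+[U\ge k+1]. \tag{2}$$

The two comparisons in (2) must be made exactly. To this end we use a second, coarser approximation to $k$ whose error can take only a few values. Let $X_i^*$ be a refinement of $k_i$ to accuracy $2^{-(i+1)}$, and let $K=\sum_i2^iX_i^*$. Then $|K-k|\le r/2$, and the coefficients of $K$ are integer multiples of $1/(2m)$. Hence
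$$J=2m(K-k)$$
is an integer with $|J|\le rm$. The form $2m(K-K')$ is within $1/4$ of $J$. By comparing it with $j\pm1/2$, we obtain a cable with bit $[J=j]$ for each integer $j$ with $|j|\le rm$.

If $J=j$, then the form $K-j/(2m)$ is exactly equal to $k$. So for $a\in\{0,1\}$,
$$[U\ge k+a]=\bigvee_{|j|\le rm}\Big([J=j]\wedge\Big[U-K+\frac{j}{2m}\ge a\Big]\Big),$$
and this bit can be obtained with $O(rm)$ cables.

Refine these two bits to accuracy $1/16$, and let $V$ be the sum of the two refinements and $K'-1$. By (2), the error in $V$ is at most $\tau+1/8\le1/4$. We have used $O(rp+rm)=O(r(r+m))$ cables. □

**Theorem 4.3** *Fix $\epsilon<1/3$. Let $z\ge2$, $0<\mu\le1/2$, and $L=\log(z/\mu)$. If $f$ is computed by a threshold circuit with at most $z$ inputs, size at most $z$, depth $d$, and precision $b$, then there is a threshold circuit of size*
$$O\left(z(\sqrt b+L)L^2\right)$$
*and depth $O(d(\sqrt b+L)L)$ that is $(\mu,\epsilon)$-resilient on $f$.*

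PROOF: Let $C$ be the given circuit. Its fan-in is at most $N=2z$, so by Lemma 2.1 we may assume that $b=O(z\log z)$. Put
$$t=\lceil L\sqrt b\,\rceil,\qquad R=2^t,\qquad m=\lceil\alpha L\rceil,$$
where $\alpha\ge1$ is a constant to be chosen below. For each gate of $C$ in turn, we build a cable whose bit is the correct value of that gate, and we refine this bit to accuracy at most $1/(4NR)$. The refinement costs $O(t+L)$ cables. The inputs of $C$ are already exact forms.

Consider a gate $[\sum_iw_iy_i\ge h]$ of $C$, and suppose we have forms $Y_i$ with $|Y_i-y_i|\le1/(4NR)$. By complementing some of the $y_i$ and adjusting the threshold, we may assume that $0\le w_i\le2^b$, and that $h$ is an integer with $0\le h\le N2^b+1$. Let $q$ be the least integer with $R^q>N2^b+1$, so that $q=O(1+(b+L)/t)$. Write the weights and threshold in base $R$:
$$w_i=\sum_{j<q}w_{ij}R^j,\qquad h=\sum_{j<q}h_jR^j,\qquad 0\le w_{ij},h_j<R .$$
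Define column totals $s_j$ and carries $c_j$ by
$$c_0=0,\qquad s_j=c_j+\sum_iw_{ij}y_i-h_j,\qquad c_{j+1}=\lfloor s_j/R\rfloor .$$
By induction, $-1\le c_j\le N$ and $-R\le s_j\le NR$. Moreover, $\sum_iw_iy_i-h$ is equal to $c_qR^q$ plus a remainder in $[0,R^q)$. So the correct value of the gate is $[c_q\ge0]$.

We construct forms $V_j$ with $|V_j-c_j|\le1/4$, starting with $V_0=0$. Given $V_j$, the form
$$T=V_j+\sum_iw_{ij}Y_i-h_j$$
differs from $s_j$ by less than $1/2$. Thus $T+1/2$ lies strictly between $s_j$ and $s_j+1$. Consequently the form $U=1+(T+1/2)/R$ lies in $[0,N+2)$, and $\lfloor U\rfloor=c_{j+1}+1$. Apply Lemma 4.2 to $U$ with $r=\lceil\log(N+2)\rceil$, and subtract 1 from the result to obtain $V_{j+1}$. Finally, build the cable $[V_q\ge-1/2]$, whose bit is the correct value of the gate.

The number of cables spent on one gate of $C$ is
$$O(t+L+qr(r+m))=O\left(\alpha(\sqrt b+L)L\right).$$
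Each cable has $m$ gates and occupies one layer. This gives the stated size and depth.

The total number of cables is at most $\alpha(z/\mu)^{O(1)}$. By Lemma 3.1, each is unsound with probability at most $e^{-2(1/3-\epsilon)^2\alpha L}$. If $\alpha$ is large enough in terms of $\epsilon$, all cables are sound with probability at least $1-\mu$. The output is a single gate that compares with $1/2$ the average of the cable representing the output of $C$. It is damaged with probability at most $\epsilon$. □

For example, let one neuron in ten be damaged, and put no restriction on the weights. By Lemma 2.1 we may take $b=O(z\log z)$.

**Corollary 4.4** *A function computed by a threshold circuit with at most $z$ inputs, size at most $z$, and arbitrary real weights has a $(0.1,0.1)$-resilient threshold circuit of size $O(z^{3/2}\log^{5/2}z)$.*

## 5 A Lower Bound for Reliable Threshold Circuits

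For the lower bound we need no adversary. A threshold circuit is *$\epsilon$-noisy* if the output of each gate is complemented independently with probability exactly $\epsilon$. The inputs are still reliable. The circuit computes $f$ with *advantage* $\gamma$ if, on each input $x$, it outputs $f(x)$ with probability at least $1/2+\gamma$. A circuit that is $(\mu,\epsilon)$-resilient on $f$, with $\mu+\epsilon<1/2$, computes $f$ with advantage $1/2-\mu-\epsilon$ when it is $\epsilon$-noisy.

Large weights on the reliable inputs are unaffected by noise. We neutralize them with an encoding. For $f:\{0,1\}^n\to\{0,1\}$, let $f^\oplus$ be the function of $3n$ variables obtained by replacing each argument of $f$ by the parity of three new variables.

**Theorem 5.1** *Fix $0<\epsilon\le1/2$ and $0<\gamma\le1/2$. The number of functions $f:\{0,1\}^n\to\{0,1\}$ for which $f^\oplus$ is computed with advantage $\gamma$ by an $\epsilon$-noisy threshold circuit of size at most $S$, of any depth and with any real weights, is at most*
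$$2^{O(S(S+n)\log(S+n))}.$$

PROOF: By adding idle gates, we may regard such a circuit as a sequence $(g_1,\dots,g_S)$, where $g_j$ is a threshold function of the $3n$ inputs and the preceding $j-1$ gates, and $g_S$ is the output.

For $x\in\{0,1\}^n$, define *experiment $x$* as follows. Independently for each $i$, choose the $i$th triple of inputs uniformly from the four triples with parity $x_i$. Then run the noisy circuit. If the circuit computes $f^\oplus$ with advantage $\gamma$, then experiment $x$ yields $f(x)$ with probability at least $1/2+\gamma$.

For any initial sequence $\sigma=(g_1,\dots,g_{j-1})$, let $P_{\sigma,x}$ be the joint distribution of the inputs and the actual outputs of these $j-1$ gates in experiment $x$. Take each triple of inputs as a block, followed by each gate as a block of its own. The four triples of a given parity are affinely independent in $\mathbf R^3$, so a nontrivial affine equation holds for at most three of them. Conditioned on everything before it, a gate takes any given value with probability at most $1-\epsilon$. By Lemma 3.2, $P_{\sigma,x}$ is $\rho$-spread, where $\rho=\max(3/4,1-\epsilon)^{1/3}$.

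Apply Lemma 3.3 to the family $\{P_{\sigma,x}:x\in\{0,1\}^n\}$, with $N=3n+j-1$ and $\delta=\gamma/(2S)$. This gives a set $\mathcal G_\sigma$ of $2^{O((S+n)\log(S+n))}$ threshold functions, depending only on $\sigma$. Call a circuit *canonical* if $g_j\in\mathcal G_{(g_1,\dots,g_{j-1})}$ for all $j$. The number of canonical circuits is within the bound claimed in the theorem.

Now take a circuit that computes $f^\oplus$ with advantage $\gamma$, and make it canonical one gate at a time. At step $j$, let $\sigma$ consist of the first $j-1$ gates *as already replaced*, and replace $g_j$ by its approximation $g'_j\in\mathcal G_\sigma$. Run experiment $x$ on the circuits before and after this step, using the same inputs and the same noise. The two runs are identical unless $g_j$ and $g'_j$ disagree on the values that they read. This has probability at most $\delta$, for every $x$.

After $S$ steps we have a canonical circuit for which experiment $x$ yields $f(x)$ with probability at least $1/2+\gamma/2$, for every $x$. That circuit determines $f$. □

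It remains to exhibit many functions with small fault-free circuits. We use the multiplexing idea that also appears in [1].

**Theorem 5.2** *Fix $0<\epsilon\le1/2$ and $0<\gamma\le1/2$. For all sufficiently large $z$, and all integers $b$ with $\log z\le b\le z$, there is a function computed by a threshold circuit with at most $z$ inputs, size at most $z$, depth 5, and precision $b$, such that every $\epsilon$-noisy threshold circuit that computes it with advantage $\gamma$ has size*
$$\Omega\left(z\sqrt{b/\log z}\right).$$
*The noisy circuit may have any depth and any real weights.*

PROOF: Let $\nu=\lfloor z/9\rfloor$ and $b'=\min(b,\nu)$, so that $b'=\Omega(b)$. For each $\nu\times\nu$ matrix $W$ with entries in $\{0,\dots,2^{b'}-1\}$, define a function of $n=2\nu+b'$ Boolean variables by
$$f_W(a,x,t)=\bigvee_{k=1}^{\nu}\Big(a_k\wedge\Big[\sum_{i=1}^{\nu}W_{ki}x_i\ge\sum_{j=0}^{b'-1}2^jt_j\Big]\Big).$$
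If $a$ is the $k$th unit vector and $x$ is the $i$th, then varying $t$ reveals $W_{ki}$. So these are $2^{\nu^2b'}$ distinct functions.

The parity of three bits with sum $s$ is computed by the two gates $c=[s\ge2]$ and $[s-2c\ge1]$. Hence $f_W^\oplus$ has a circuit with $3n\le z$ inputs, $2n+2\nu+1\le z$ gates, depth 5, and precision $b$.

Suppose that every $f_W^\oplus$ is computed with advantage $\gamma$ by an $\epsilon$-noisy circuit of size at most $S$. We may assume $S\le z^2$. Theorem 5.1 then gives
$$S(S+z)=\Omega(z^2b/\log z).$$
Since $b\ge\log z$, it follows that $S=\Omega(z\sqrt{b/\log z})$. □

Theorems 4.3 and 5.2 give the two-sided estimate stated in the introduction. Taking $b=z$ in the lower bound and $b=O(z\log z)$ in the upper bound, we have:

**Corollary 5.3** *Fix $0<\epsilon<1/3$ and $\mu>0$ with $\mu+\epsilon<1/2$. Among functions computed by threshold circuits with at most $z$ inputs, at most $z$ gates, and arbitrary weights, the worst-case size of a smallest $(\mu,\epsilon)$-resilient threshold circuit is $\Omega(z^{3/2}/\sqrt{\log z})$ and $O(z^{3/2}\log^{5/2}z)$.*

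Thus the log-linear size bound of [2, Theorem 6.2] has no analog for threshold circuits, however much depth is allowed.

It matters here that a faulty gate can err in both directions. Suppose instead that damaged gates merely fall silent. Replace each gate by a sequence of $O(\log z)$ copies, each strongly inhibited by all of the earlier copies. With high probability each sequence contains an undamaged copy, and then the sum of each sequence is exactly the correct value. So for that kind of fault, log-linear size suffices for all weights.

## 6 Reliable Summation Circuits with Small Weights

A *summation gate* has integer weights, and outputs the weighted sum of its Boolean inputs in two's complement notation, using as few bits as its range permits. Later gates may read these bits separately. In this section a circuit may contain both summation gates and threshold gates, and its output is one designated bit. It is *$\epsilon$-noisy* if each gate, independently with probability $2\epsilon$, has its entire output replaced by uniformly random bits. For threshold gates this agrees with the definition in Section 5. A damaged gate is free to behave in this way, so a $(\mu,\epsilon)$-resilient circuit with $\mu+\epsilon<1/2$ has advantage $1/2-\mu-\epsilon$ when it is $(\epsilon/2)$-noisy.

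Let $\mathrm{IP}_n(x,x')=\sum_{i=1}^nx_ix'_i\bmod 2$. Fix $0<\epsilon\le1/2$, and consider an $\epsilon$-noisy circuit with $2n$ inputs and $S$ gates. Let $\ell\ge\log(S+n)$ be an integer such that no summation gate has more than $\ell$ output bits. The threshold gates may have arbitrary weights.

We now encode bits as $\pm1$. A *wave* is a function $e^{\mathrm iu\cdot y}$ of a vector $y$ of such bits, where $u$ is real and $\mathrm i=\sqrt{-1}$. A function has *mass* at most $\Lambda$ if it is a finite linear combination of waves whose coefficients have total magnitude at most $\Lambda$. Bounds on mass add under sums and multiply under products.

The following lemma is standard Fourier analysis. The case of threshold gates can be found in [19, Lemma 25].

**Lemma 6.1** *There is a number $\Lambda=2^{O(\ell)}$ with the following property. If $g$ is the fault-free function of a gate of the circuit, and $\varphi$ is a complex function on its outputs with $|\varphi|\le2$, then $\varphi(g(y))$ has mass at most $\Lambda$.*

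PROOF: Suppose that the weighted sum $s$ of the gate is an integer that ranges within $Q$ consecutive values. Then any function of $s$ can be expanded in the characters $e^{2\pi\mathrm iks/Q}$, each of which is a wave times a constant of magnitude one. For a summation gate we can take $Q=2^\ell$, and every coefficient has magnitude at most 2.

A threshold gate has fan-in at most $N=2n+S\ell=2^{O(\ell)}$, and by Lemma 2.1 we can take $Q=2^{O(N\log N)}$. In this case $\varphi(g(y))$ is an affine function, with bounded coefficients, of the indicator of an interval modulo $Q$. The $k$th Fourier coefficient of that indicator has magnitude at most $1/(2|k|)$ for $0<|k|\le Q/2$. So the mass is $O(\log Q)=2^{O(\ell)}$. □

The next lemma shows that averaging over the noise in one layer either destroys a wave or leaves a function of moderate mass.

**Lemma 6.2** *Let $y'$ be the actual outputs of one layer, and let $y$ be the values of the inputs and all earlier layers. For every wave $\chi$ and every $K\ge1$, the function $y\mapsto\mathbf E(\chi(y')\mid y)$ is everywhere within $e^{-K}$ of a function of mass $2^{O(\sqrt{\ell^3SK})}$.*

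PROOF: Let $\chi(y')=e^{\mathrm iu\cdot y'}$. Adding $\pi$ to a coordinate of $u$ only changes the sign of $\chi$, so we may assume that all coordinates lie in $[-\pi/2,\pi/2]$. For each gate $g$ of the layer, let $u_g$ be the part of $u$ that belongs to its outputs. The noise at different gates is independent, so the conditional expectation is $\prod_g\psi_g$, where
$$\psi_g=(1-2\epsilon)e^{\mathrm iu_g\cdot g(y)}+2\epsilon\prod_j\cos u_{gj}.$$
By Lemma 6.1, both $\psi_g$ and $\psi_g-1$ have mass at most $\Lambda$. If $K\ge S$, the product itself has mass at most $\Lambda^S$, which suffices. So assume $K<S$.

Put $s_g=\min(1,\|u_g\|_2)$. Since $0\le\cos v\le e^{-v^2/2}$ for $|v|\le\pi/2$, the product of cosines lies between 0 and $e^{-s_g^2/2}\le1-s_g^2/3$. Also, $\psi_g$ is an average of numbers $e^{\mathrm iv}$ with $|v|\le\sqrt\ell\,\|u_g\|_2$. Hence, for every $y$,
$$|\psi_g|\le e^{-2\epsilon s_g^2/3}\qquad\text{and}\qquad|\psi_g-1|\le2\sqrt\ell\,s_g .$$

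If $\sum_gs_g^2\ge3K/(2\epsilon)$, the product is within $e^{-K}$ of zero. Otherwise, by the Cauchy–Schwarz inequality,
$$\sum_g|\psi_g-1|\le A,\qquad\text{where }A=\sqrt{6\ell SK/\epsilon}.$$
Expand $\prod_g(1+(\psi_g-1))$, and keep only the terms with at most $q=\lceil eA+K\rceil$ factors of the form $\psi_g-1$. The discarded terms have total magnitude at most
$$\sum_{k>q}\frac{A^k}{k!}\le e^{-q}\sum_{k\ge0}\frac{(eA)^k}{k!}\le e^{-K}.$$
At most $(S+1)^q$ terms are kept, each of mass at most $\Lambda^q$. The total mass is $2^{O(\ell q)}$, and $q=O(\sqrt{\ell SK})$. □

We now apply Lemma 6.2 to each layer, starting from the output. The recurrence that results has the same shape as the one obtained by Bun, Kothari, and Thaler [3] for fault-free circuits of AND and OR gates.

**Theorem 6.3** *Fix $0<\epsilon\le1/2$, $0<\gamma\le1/2$, and $D\ge2$. Suppose $\mathrm{IP}_n$ is computed with advantage $\gamma$ by an $\epsilon$-noisy circuit of size $S$ and depth $D$, built from arbitrary threshold gates and from summation gates with at most $\ell$ output bits, where $\ell\ge\log(S+n)$. Then*
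$$S=\Omega\left(n^{1+1/(2^{D-1}-1)}/\ell^4\right).$$

PROOF: We may assume that the output gate is in layer $D$. Let $F_t$ be the expected value of the output bit, as a function of the values of the inputs and of the first $t$ layers. By Lemma 6.1, $F_{D-1}$ has mass at most $2^{\Delta_0}$, for some $\Delta_0=O(\ell)$ that we may take to be at least $\max(1,\ln(D/\gamma))$.

Suppose $F_t$ is uniformly approximated by a function of mass at most $2^\Delta$, where $\Delta\ge\Delta_0$. The function $F_{t-1}$ is obtained from $F_t$ by averaging over the noise in layer $t$, and averaging does not increase the error of approximation. Each wave in the approximation is the product of a wave in the outputs of layer $t$ and a wave in the earlier values. Apply Lemma 6.2, with $K=2\Delta$, to the first factor. This adds at most $2^\Delta e^{-2\Delta}\le\gamma/D$ to the error, and yields an approximation to $F_{t-1}$ of mass at most $2^{\Delta'}$, where
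$$\Delta'=\Delta+O\left(\sqrt{\ell^3S\Delta}\right).$$
By induction, after $j$ steps the exponent is $O\big((\ell^3S)^{1-2^{-j}}\ell^{2^{-j}}\big)$. Put $\theta=2^{-(D-1)}$. Then $F_0$ is everywhere within $\gamma$ of a function $G$ of mass at most $2^\Delta$, where
$$\Delta=O\left((\ell^3S)^{1-\theta}\ell^\theta\right).$$

In the $\pm1$ encoding we have $F_0\cdot\mathrm{IP}_n\ge2\gamma$ everywhere. So the average of $G\cdot\mathrm{IP}_n$ over all inputs has magnitude at least $\gamma$. On the other hand, a wave in the inputs is a function of $x$ times a function of $x'$, both of magnitude one, and the matrix of $\mathrm{IP}_n$ is a Hadamard matrix, with operator norm $2^{n/2}$. So the average of any wave times $\mathrm{IP}_n$ has magnitude at most $2^{-n/2}$.

It follows that $\Delta\ge n/2-\log(1/\gamma)$, and therefore
$$\ell^3S=\Omega\left(n\,(n/\ell)^{\theta/(1-\theta)}\right).$$
Since $\theta/(1-\theta)=1/(2^{D-1}-1)\le1$, the theorem follows. □

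Without faults, $\mathrm{IP}_n$ is easy in both models, using only the weights $\pm1$. A threshold circuit of size $2n+1$ and depth 3 forms the $n$ products, compares their sum with each of $1,\dots,n$, and takes the alternating sum of the results. A summation circuit of size $n+1$ and depth 2 takes the carry bit of each $x_i+x'_i$, and then the lowest bit of the sum of the carries.

**Corollary 6.4** *Fix $\epsilon,\mu>0$ with $\mu+\epsilon<1/2$, and fix $D\ge2$. Every $(\mu,\epsilon)$-resilient threshold circuit of depth at most $D$ for $\mathrm{IP}_n$ has size $n^{1+\Omega(1)}$. Every $(\mu,\epsilon)$-resilient summation circuit of depth at most $D$ and size $n(\log n)^{O(1)}$ for $\mathrm{IP}_n$ has a weight of magnitude $2^{n^{\Omega(1)}}$.*

PROOF: For threshold circuits, take $\ell=\lceil\log(S+n)\rceil$ in Theorem 6.3. In a summation circuit of precision $b$, the largest number $\ell_0$ of output bits of a gate satisfies $\ell_0\le b+\log(2n+S\ell_0)+2$. So we may take $\ell=O(b+\log(S+n))$, and Theorem 6.3 forces $b=n^{\Omega(1)}$. □

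Thus weights of magnitude $2^{z^{\Omega(1)}}$ are unavoidable in any simulation with the size and depth bounds of [2, Theorem 6.2], even when the circuit being simulated has unit weights.

## 7 Open Problems

A polylogarithmic gap remains between Theorems 4.3 and 5.2, and Theorem 4.3 does not cover fault rates between $1/3$ and $1/2$. The hard functions of Theorem 5.2 are not explicit. We do not know how much depth is needed to attain size close to $z\sqrt b$: our construction multiplies the depth by about $\sqrt b$, while Theorem 5.2 says nothing about depth. Finally, Theorem 6.3 rules out log-linear size for reliable summation circuits of constant depth and small weights, but it does not decide whether some larger polynomial size suffices for them when faults are malicious.
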